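# PRIMAL-DUAL PROJECTED GRADIENT ALGORITHMS WITH OPTIMAL RATE AND FINITE TERMINATION FOR EXTENDED LINEAR-QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fully quadratic problems of extended linear-quadratic programming, Zhu and Rockafellar gave primal-dual methods that converge linearly under a critical face condition, and finitely if in addition a critical face is reached. This paper gives a projected gradient method that needs neither hypothesis and no upper bound on the norm $\gamma$ of the scaled coupling matrix. It uses products with that matrix and its transpose, projections on the two feasible sets, and occasional linear systems of limited size. From any feasible start, $N$ products reduce the duality gap by a factor $\theta^{N-O(\sqrt N)}$, where $\theta=(\sqrt{1+\gamma^2}-1)/(\sqrt{1+\gamma^2}+1)$ is the conjugate gradient constant of the unconstrained problem. For polyhedral sets and in exact arithmetic, the method terminates at the optimal solution without describing any face.

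When $\gamma$ is known, a simpler version satisfies the classical Chebyshev bound on the distance to the solution, unchanged by the primal and dual constraints. Among deterministic methods that see the matrix only through products, and with the dimension unrestricted, neither this bound nor the constant $\theta$ can be improved.

**Key words.** Extended linear-quadratic programming, gradient projection, primal-dual methods, Chebyshev acceleration, adaptive restarts, finite termination.

**AMS(MOS) subject classifications.** 65K05, 65K10, 90C20

## 1. Introduction.

Extended linear-quadratic programming grew out of work of Rockafellar and Wets [1] on stochastic programming, and its computational framework was set out in Rockafellar [2]. One seeks a saddle point of

$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru\quad\text{over } U\times V, \tag{1.1}$$

where $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$ are nonempty polyhedral sets. The associated problems are

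$$(\mathcal P)\qquad \text{minimize } f(u):=\max_{v\in V}L(u,v)\ \text{ over } u\in U,$$

$$(\mathcal Q)\qquad \text{maximize } g(v):=\min_{u\in U}L(u,v)\ \text{ over } v\in V.$$

We treat only the *fully quadratic* case, in which $P$ and $Q$ are symmetric and positive definite. There is then a unique saddle point $(\bar u,\bar v)$, and the maximizer $F(u)$ and minimizer $G(v)$ in these formulas are unique. Excluding the trivial case $R=0$, we put

$$\gamma=\|Q^{-1/2}RP^{-1/2}\|,\qquad \alpha=\operatorname{arcsinh}\frac1\gamma,\qquad \theta=e^{-2\alpha}=\frac{\gamma^2}{\gamma^2+2+2\sqrt{1+\gamma^2}}. \tag{1.2}$$

Zhu and Rockafellar [3] proposed a primal-dual steepest descent method, PDSD, and a conjugate gradient method, PDCG. Their rate analysis involves the *critical faces*

$$U_0=\operatorname*{argmin}_{u\in U}\nabla f(\bar u)\cdot u,\qquad V_0=\operatorname*{argmax}_{v\in V}\nabla g(\bar v)\cdot v,$$

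and assumes the *critical face condition* $\bar u\in\operatorname{ri}U_0$, $\bar v\in\operatorname{ri}V_0$. Under that condition, [3, Theorem 4.2] bounds the asymptotic convergence factor of the objective values in PDSD by a constant $c_1$ with $1-c_1$ of order $\gamma^{-8}$ for large $\gamma$. The bound improves to $c_2=(\gamma^2/(\gamma^2+2))^2$ once an iterate near the solution lies on its critical face. Under the same two hypotheses, [3, Theorem 4.5] shows that PDCG terminates within a cycle of more than $\bar k$ iterations. Here $\bar k$ is the rank of the form $v\cdot Ru$ on $(\operatorname{aff}U_0-\bar u)\times(\operatorname{aff}V_0-\bar v)$. Neither method has to know $\gamma$.

Zhu [4] removed the critical face condition from the linear convergence of PDSD and its variants, with factors $1-O(\gamma^{-2})$. Factors $1-\mathrm{const}/\gamma$ are provided by the methods of Nesterov [5] and Chambolle and Pock [6], and this order is optimal; see Zhang, Hong and Zhang [7]. Line searches that avoid knowledge of the matrix norm were studied by Malitsky and Pock [8].

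The smallest factor we know of for the constrained problem comes from the Prox-ITEM and Prox-TMM methods of Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [9]. Applied to $(\mathcal P)$ with $\kappa=1+\gamma^2$ known, they reduce the distance to $\bar u$ asymptotically by $1-\kappa^{-1/2}$ per gradient. This is optimal for span-based methods that see a general smooth strongly convex function only through its gradients. Finite termination in degenerate problems has been obtained for methods that work with index sets, as in Fischer and Kanzow [10] and Dostál and Schöberl [11].

Here we strengthen both conclusions of [3] by means of new algorithms. Work is counted in *products*, meaning multiplications of a vector by $R$ or by $R^T$. A gradient of $f$ costs two products, and an iteration of PDSD at least four.

- Without knowledge of $\gamma$, the duality gap is reduced globally at the rate $\theta$ per product, up to a loss of $O(\sqrt N)$ among the first $N$ products (Theorem 4.1).
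- The same algorithm terminates finitely on every fully quadratic polyhedral problem, degenerate or not (Theorem 4.3 and Corollary 4.4).
- With $\gamma$ known, the Chebyshev error bound holds at every iteration (Theorem 4.2). This bound and the rate $\theta$ are best possible for deterministic methods in unrestricted dimension (Theorem 5.1).

By (1.2), $\theta^2<c_2$ for every $\gamma$. For distances, our factor per two products is

$$\theta=\frac{1-\kappa^{-1/2}}{1+\kappa^{-1/2}}.$$

It is always smaller than the factor in [9], and for large $\gamma$ it halves the asymptotic work. The lower bound used in [9] does not apply, because we project on $V$ as well as on $U$ instead of treating $f$ as a black box.

Our estimates bound the accumulated reduction, not ratios of successive errors, and they say nothing new about PDSD or PDCG themselves. We need no line searches, but we do need to solve the subproblems defining $F$ and $G$ with altered linear terms. Arithmetic is assumed exact, and no numerical tests are reported.

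Several ingredients are classical. Without constraints, our basic step is a form of successive relaxation, related to the cyclic Chebyshev method of Golub and Varga [12]. The quadratic form used to analyze it is modeled on the energy of the leapfrog scheme for damped waves, and testing it at arbitrary feasible points follows the practice of [6]. Large primal-dual steps combined with relaxation appear in Chang, Yang, Bai and Cao [13]. Our terminal cycle resembles the finite generation method of [1], with affine hulls in place of convex hulls. The lower bound adapts the argument of Nemirovsky [14].

We now fix notation. Give $\mathbb R^n\times\mathbb R^m$ the inner product $\langle z,z'\rangle=u\cdot Pu'+v\cdot Qv'$, with norm $|\cdot|$. All projections $\Pi$ refer to this norm. Let $C=U\times V$, $\bar z=(\bar u,\bar v)$, and

$$Sz=(P^{-1}R^Tv,\,-Q^{-1}Ru),\qquad b=(-P^{-1}p,\,Q^{-1}q),$$

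$$M(z)=z-Sz-b=\big(P^{-1}\nabla_uL(u,v),\,-Q^{-1}\nabla_vL(u,v)\big).$$

The map $S$ is skew-adjoint with norm $\gamma$. The map

$$E(z):=(G(v),F(u))=\Pi_C(Sz+b)$$

is Lipschitz with constant $\gamma$, and $\bar z$ is its only fixed point. The vector $-M(\bar z)$ is normal to $C$ at $\bar z$. The set $C_0:=U_0\times V_0$ consists of the minimizers of $\langle M(\bar z),\cdot\rangle$ over $C$. We write $\Delta(z)=f(u)-g(v)$ for the duality gap.

**PROPOSITION 1.1.** (Gap estimates.) *Let $z\in C$ and $\tilde z=\frac12(z+E(z))$. Then*

$$|z-\bar z|^2\le2\Delta(z),\qquad |\tilde z-\bar z|^2\le\Delta(z),\qquad \langle M(\tilde z),z-\tilde z\rangle=\tfrac12\Delta(z).$$

*Proof.* Strong concavity and convexity give

$$f(u)\ge L(u,\bar v)+\tfrac12|F(u)-\bar v|^2\ge L(\bar u,\bar v)+\tfrac12|u-\bar u|^2+\tfrac12|F(u)-\bar v|^2.$$

Adding the dual counterpart yields $\Delta(z)\ge\frac12|z-\bar z|^2+\frac12|E(z)-\bar z|^2$, which implies both inequalities. Expanding $L(u,F(u))-L(G(v),v)$ about $z$ gives

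$$\Delta(z)=\langle M(z),z-E(z)\rangle-\tfrac12|z-E(z)|^2. \tag{1.3}$$

Since $S$ is skew, $\langle M(\tilde z),z-\tilde z\rangle=\langle M(z),z-\tilde z\rangle-|z-\tilde z|^2$, and this is half of (1.3). □

## 2. Formulation of the Algorithms.

The primal and dual variables are updated in turn by the same rule. Let $X$ and $Y$ denote the primal and dual spaces in either order, regarded as subspaces of their product. Let $C_X$ and $C_Y$ be the corresponding feasible sets, and let subscripts indicate components. Thus $S$ maps each space into the other, and $M_X(z)=z_X-Sz_Y-b_X$.

**DEFINITION 2.1.** (*States and the basic step.*) A *state* is a list $\Sigma=(x,y;A,B,\mu)$ with $x\in X$, $y\in Y$, $A\ge0$, $B>0$ and $\mu\ge0$. A number $\beta>0$ is *admissible* for $\Sigma$ if $\mu\le2\beta\sqrt{AB}$. The *basic step* with admissible parameter $\beta$ computes

$$s=\sqrt{A+\mu+\beta^2B},\qquad \lambda=\frac{\beta\sqrt B}{s},\qquad A'=(s+\beta\sqrt B)^2,\qquad \mu'=2\beta\sqrt{A'B},\qquad \omega=\mu+\mu',$$

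$$w=\Pi_{C_X}\big(x-\lambda M_X(x+y)\big),\qquad x'=x+\frac{\omega}{\mu'}(w-x). \tag{2.1}$$

Its result is the state $\Sigma'=(y,x';B,A',\mu')$, in which $X$ and $Y$ have changed roles.

Direct substitution shows that

$$0<\lambda\le1,\qquad A'=A+\omega,\qquad \mu'/\lambda=2A'-\mu'. \tag{2.2}$$

When $X$ is the primal space, $w$ minimizes $L(u,y)+\frac{1-\lambda}{2\lambda}|u-x|^2$ over $U$. Up to a positive factor, this is the subproblem defining $G$ with another linear term, so it decomposes in the same way. The point $w$ is feasible, while $x'$ need not be. The only product required is the one in $Sy$.

**Algorithm 1.** (*Primal-Dual Chebyshev Algorithm.*)

*Step 0 (initialization).* Choose $u^0\in U$. Take $X$ to be the dual space and $\Sigma=(0,u^0;0,1,0)$.

*Step 1 (projection).* Perform the basic step with $\beta=1/\gamma$ and report $w$. Replace $\Sigma$ by $\Sigma'$ and repeat.

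The parameter is always admissible, because every state in Algorithm 1 has $\mu=2\beta\sqrt{AB}$.

The main algorithm adds two devices. The first is an attempt to finish exactly, using only points produced by $F$ and $G$.

**Terminal cycle of size $k$ from $\hat z$.** Put $w^0=E(\hat z)$. For $l=0,1,\dots$ do the following.

(a) Let $\mathcal A_l$ be the product of the affine hull of the primal components of $w^0,\dots,w^l$ with the affine hull of their dual components. Abandon the cycle if $\dim\mathcal A_l>k$, or if $l\ge1$ and $\mathcal A_l=\mathcal A_{l-1}$.

(b) Find the point $z^l\in\mathcal A_l$ with

$$\langle M(z^l),z-z^l\rangle=0\quad\text{for all }z\in\mathcal A_l. \tag{2.3}$$

(c) Put $w^{l+1}=E(z^l)$. If $w^{l+1}=z^l$, stop with success; then $z^l=\bar z$.

Condition (2.3) is a linear system of order at most $k$. It is nonsingular because $\langle(I-S)e,e\rangle=|e|^2$. If $S\hat z$ is known, the cycle needs two products for $Sw^0$ and one for each added dimension, hence at most $k+2$ in all.

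The second device is a restart that corrects the estimate of $\gamma$ while retaining nearly all earlier progress. For this purpose each state carries a pair of feasible *averages* $(x_a,y_a)$, and one earlier state is kept in reserve.

**Algorithm 2.** (*Adaptive Primal-Dual Algorithm.*)

*Step 0 (initialization).* Choose $\varepsilon\ge0$, a starting pair $z_0=(u^0,v^0)\in C$, and $\sigma_0\in(0,\gamma]$. (One may take $\sigma_0=|Sd|/|d|$ for any $d$ with $Sd\ne0$.) Let both the current and the saved state be $(v^0,u^0;1,1,0)$, with averages $(v^0,u^0)$. Set $\hat z:=z_0$, $\sigma:=\sigma_0$ and $j:=1$.

*Step 1 (projection).* Perform the basic step from the current state with

$$\beta=\beta_j:=\frac1{(1+j^{-1/2})\,\sigma}.$$

Put $d=x'-x$ and calculate $Sx'$.

*Step 2 (restart test).* If $\mu>0$ and $\beta|Sd|>|d|$, set $\sigma:=|Sd|/|d|$, make the saved state current together with its averages, and go to Step 4.

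*Step 3 (acceptance).* If $\mu>0$, replace the saved state by $\Sigma^\circ=(y^\circ,x^\circ;B,B,0)$ with averages $(y_a,x_a^\circ)$, where

$$x^\circ=x+\frac{\mu A'}{\omega B}\,d,\qquad y^\circ=y+\frac{\mu\mu'}{2\omega B}\,Sd,\qquad x_a^\circ=\frac{(A-1)x_a+\mu w}{B-1}, \tag{2.4}$$

and replace $\hat z$ by $x_a^\circ+y_a$ if that pair has a smaller gap. Whatever the value of $\mu$, make $\Sigma'$ current, with averages $(y_a,x_a')$, where

$$x_a'=\frac{(A-1)x_a+\omega w}{A'-1}.$$

*Step 4 (optimality test).* If $\Delta(\hat z)\le\varepsilon$, terminate. If $j=4^i$ for an integer $i\ge1$, run a terminal cycle of size $2^i$ from $\hat z$, and terminate if it succeeds. Otherwise increase $j$ by 1 and return to Step 1.

By (2.2), every state in Algorithm 2 satisfies

$$B=A+\mu,\qquad A\ge1. \tag{2.5}$$

The averages are therefore convex combinations of feasible points. The parameter $\beta_j$ is admissible: either $\mu=0$, or the preceding iteration was accepted, in which case $\mu=2\beta_{j-1}\sqrt{AB}$ and $\beta_{j-1}\le\beta_j$.

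After $Sz_0$ has been calculated, Steps 1–3 cost one product per iteration, namely $Sx'$. Indeed, $Sy$ is always on hand, and so is $Sx$ when $\mu>0$, while $w=x'$ when $\mu=0$. Linear combinations then give $Sw$, $Sd$, $Sx^\circ$ and the images of the averages. The gaps follow from (1.3).

## 3. Global Estimates and Local Structure.

Only the last proposition of this section uses polyhedrality. To each state we attach the quadratic function

$$H_\Sigma(z)=A|x-z_X|^2+B|y-z_Y|^2+\mu\langle S(y-z_Y),\,x-z_X\rangle.$$

It need not be convex when $\gamma$ has been underestimated.

**PROPOSITION 3.1.** (Effect of a basic step.) *For a basic step with admissible parameter,*

$$A\mu'\ge\mu(A+\mu), \tag{3.1}$$

$$H_{\Sigma'}(z)+\omega\langle M_X(z),w-z_X\rangle\le H_\Sigma(z)\quad\text{for all }z\in C. \tag{3.2}$$

*Proof.* Inequality (3.1) is trivial if $\mu=0$. Otherwise $A>0$ and $\beta\sqrt B\ge\mu/(2\sqrt A)$. Then $s\ge\sqrt A+\mu/(2\sqrt A)$, so $\sqrt{A'}\ge\sqrt A+\mu/\sqrt A$. This gives $\mu'\ge\mu+\mu^2/A$, which is (3.1).

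For (3.2), put $\xi=x-z_X$, $\eta=y-z_Y$ and $d=x'-x$. By (2.1),

$$\omega(w-z_X)=\omega\xi+\mu'd.$$

Skewness of $S$ and the relation $A'=A+\omega$ give

$$H_\Sigma(z)-H_{\Sigma'}(z)=\langle S\eta,\omega\xi+\mu'd\rangle-\omega|\xi|^2-2A'\langle\xi,d\rangle-A'|d|^2. \tag{3.3}$$

The vector $h=(x-w)/\lambda-M_X(x+y)$ is normal to $C_X$ at $w$, so $\langle h,w-z_X\rangle\ge0$. From $M_X(x+y)=M_X(z)+\xi-S\eta$ and (2.2) we get

$$M_X(z)+h=S\eta-\xi-\frac{2A'-\mu'}{\omega}\,d.$$

Consequently

$$\omega\langle M_X(z)+h,w-z_X\rangle=\langle S\eta,\omega\xi+\mu'd\rangle-\omega|\xi|^2-2A'\langle\xi,d\rangle-\frac{\mu'(2A'-\mu')}{\omega}|d|^2. \tag{3.4}$$

Subtracting (3.4) from (3.3) leaves $|d|^2$ times

$$\frac{\mu'(2A'-\mu')}{\omega}-A'=\frac{A\mu'-\mu(A+\mu)}{\omega},$$

which is nonnegative by (3.1). □

The next result explains the restart test. A suitable mixture of two consecutive functions $H$ dominates a sum of squares, provided that the norm estimate is valid in the single direction $d$.

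**PROPOSITION 3.2.** (Removal of the coupling term.) *In an iteration of Algorithm 2, suppose that $\mu>0$ and $\beta|Sd|\le|d|$. Then, with $\tau=\mu/\omega$,*

$$(1-\tau)H_\Sigma+\tau H_{\Sigma'}\ge H_{\Sigma^\circ}.$$

*Proof.* Keep the preceding notation and put $\chi=\mu\mu'/\omega$. The coupling terms of the mixture add up to $\chi\langle\eta,Sd\rangle$. Moreover $(1-\tau)A+\tau A'=B$ by (2.5), and $\tau(1-\tau)=\chi/\omega$. Completing squares gives

$$(1-\tau)A|\xi|^2+\tau A'|\xi+d|^2=B|x^\circ-z_X|^2+\frac{\chi AA'}{\omega B}|d|^2,$$

$$B|\eta|^2+\chi\langle\eta,Sd\rangle=B|y^\circ-z_Y|^2-\frac{\chi^2}{4B}|Sd|^2.$$

Since $\mu'^2=4\beta^2A'B$, the hypothesis and (3.1) yield

$$\frac{\chi^2}{4B}|Sd|^2\le\frac{\chi^2A'}{\mu'^2}|d|^2=\frac{\chi A'}{\omega}\,\frac{\mu}{\mu'}\,|d|^2\le\frac{\chi A'}{\omega}\,\frac AB\,|d|^2.$$

The two remainder terms thus have a nonnegative sum. □

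**PROPOSITION 3.3.** (Gap certificate.) *At any stage of Algorithm 2, let $\Omega$ be the common value of $A$ and $B$ in the saved state. Then $\Delta(\hat z)\le13\,\Delta(z_0)/\Omega$.*

*Proof.* We claim that every current or saved state, with its averages, satisfies

$$H_\Sigma(z)+(A-1)\langle M_X(z),x_a-z_X\rangle+(B-1)\langle M_Y(z),y_a-z_Y\rangle\le|z-z_0|^2\quad\text{for all }z\in C. \tag{3.5}$$

Equality holds at the start. By (3.2) and the definition of $x_a'$, the property passes from $\Sigma$ to $\Sigma'$. If $\Sigma^\circ$ is saved, combine the inequalities for $\Sigma$ and $\Sigma'$ with weights $1-\tau$ and $\tau$. Since $\tau\omega=\mu$, Proposition 3.2 and (2.4) give (3.5) for $\Sigma^\circ$. A restart merely reinstates a saved state, so the claim follows.

Let $z_a\in C$ be the pair of averages of the saved state, and write $\Delta_a=\Delta(z_a)$ and $\Delta_0=\Delta(z_0)$. For that state $H_\Sigma\ge0$. Apply (3.5) at $z=\frac12(z_a+E(z_a))$. Proposition 1.1 gives

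$$\tfrac12(\Omega-1)\Delta_a\le\big(\sqrt{\Delta_a}+\sqrt{2\Delta_0}\big)^2\le6\max\{\Delta_a,\Delta_0\}.$$

If $\Delta_a\le\Delta_0$, this implies $\Omega\Delta_a\le13\Delta_0$. If $\Delta_a>\Delta_0$, it implies $\Omega\le13$. In both cases the assertion follows from $\Delta(\hat z)\le\min\{\Delta_a,\Delta_0\}$. □

Without the critical face condition, $E$ need not be affine near $\bar z$. One scalar identity survives, however, and it will be enough. The proof uses the familiar cell decomposition of a polyhedral projection; cf. Robinson [15].

**PROPOSITION 3.4.** (Behavior near the solution.) *Let $U$ and $V$ be polyhedral. There is $r>0$ such that, whenever $|z-\bar z|<r$, the vectors $e=z-\bar z$ and $e'=E(z)-\bar z$ satisfy*

$$E(z)\in C_0,\qquad\langle Se,e'\rangle=|e'|^2. \tag{3.6}$$

*Under the critical face condition, $r$ can be chosen so that also $e'=\Pi_KSe$, where $K=\operatorname{aff}C_0-\bar z$.*

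*Proof.* For each nonempty face $\Phi$ of $C$, let $N(\Phi)$ be the polyhedral cone of vectors $h$ such that every point of $\Phi$ maximizes $\langle h,\cdot\rangle$ over $C$. The sets $\Phi+N(\Phi)$ are closed and finite in number. Choose $r$ so that the open ball of radius $\gamma r$ about $\bar\zeta=S\bar z+b$ misses all of those sets that do not contain $\bar\zeta$.

Let $|z-\bar z|<r$, $\zeta=Sz+b$ and $w=E(z)$. Let $\Phi$ be the face on which $\langle\zeta-w,\cdot\rangle$ is maximal over $C$. Then $w\in\Phi$ and $\zeta\in\Phi+N(\Phi)$, so $\bar\zeta\in\Phi+N(\Phi)$ as well. In any such decomposition of $\bar\zeta$, the first summand is $\Pi_C\bar\zeta=\bar z$. Hence $\bar z\in\Phi$ and $-M(\bar z)\in N(\Phi)$.

The first inclusion gives $\langle\zeta-w,e'\rangle=0$. The second gives $\Phi\subset C_0$, so that $w\in C_0$ and $\langle M(\bar z),e'\rangle=0$. Now (3.6) follows from

$$\zeta-w=Se-e'-M(\bar z). \tag{3.7}$$

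If $\bar z\in\operatorname{ri}C_0$, continuity of $E$ lets us shrink $r$ so that $w\in\operatorname{ri}C_0$. Then $\zeta-w$ is orthogonal to $K$, as is $M(\bar z)$. Projecting (3.7) on $K$ gives the last assertion. □

## 4. Rate of Convergence.

We begin with the main result. Neither it nor Theorem 4.2 requires the feasible sets to be polyhedral.

**THEOREM 4.1.** (Global rate of the adaptive algorithm.) *Let $U$ and $V$ be nonempty closed convex sets, and put $c=3+2\log_2(\gamma/\sigma_0)$. If Algorithm 2 performs $N$ iterations, it uses at most $N+4\sqrt N+2$ products, and its feasible pair $\hat z=(\hat u,\hat v)$ then satisfies*

$$f(\hat u)-g(\hat v)\le13\,\theta^{\,N-c\sqrt N}\,\big[f(u^0)-g(v^0)\big]. \tag{4.1}$$

*In particular, for $0<\varepsilon<\Delta(z_0)$ it terminates within $\lceil(\sqrt{N_\varepsilon}+c)^2\rceil$ iterations, where*

$$N_\varepsilon=\frac{\ln(13\Delta(z_0)/\varepsilon)}{\ln(1/\theta)}.$$

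*Proof.* Two products are needed at the start and one in each iteration. The terminal cycles use at most $\sum(2^i+2)\le4\sqrt N$ more, the sum being over $i\ge1$ with $4^i\le N$.

We always have $\sigma\le\gamma$. A restart in iteration $j\le N$ multiplies $\sigma$ by more than $1+j^{-1/2}\ge2^{1/\sqrt N}$. The number $\rho$ of restarts therefore satisfies

$$\rho\le\sqrt N\log_2(\gamma/\sigma_0). \tag{4.2}$$

Put $\alpha_j=\operatorname{arcsinh}\beta_j$. Because $\sigma\le\gamma$ and arcsinh is concave on $[0,\infty)$,

$$\alpha_j\ge\frac{\alpha}{1+j^{-1/2}}\ge\alpha\,(1-j^{-1/2}). \tag{4.3}$$

By (2.5), the basic step has $A'=B\big(\sqrt{1+\beta_j^2}+\beta_j\big)^2=Be^{2\alpha_j}$. An accepted iteration thus multiplies the current value of $B$ by $e^{2\alpha_j}$.

After an accepted iteration, the saved weight $\Omega$ equals the value that $B$ had before that iteration. This is clear from Step 3 if $\mu>0$. If $\mu=0$, it holds because the iteration began at the saved state.

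A restart in iteration $j$ requires $\mu>0$, so iteration $j-1$ was accepted. The restart therefore returns $B$ to its value before iteration $j-1$. It follows that after $N$ iterations

$$\ln\Omega=2\sum_{j\in J}\alpha_j,$$

where $J$ is obtained from $\{1,\dots,N\}$ by deleting the restarts, their immediate predecessors, and $N$. Since $J$ has at least $N-1-2\rho$ elements and $\sum_{j\le N}j^{-1/2}\le2\sqrt N$, we obtain from (4.2) and (4.3) that

$$\ln\Omega\ge2\alpha\big(N-1-2\rho-2\sqrt N\big)\ge2\alpha\big(N-c\sqrt N\big).$$

Proposition 3.3 now gives (4.1). Finally, $\sqrt N\ge\sqrt{N_\varepsilon}+c$ implies $N-c\sqrt N\ge N_\varepsilon$. □

The dimensions do not enter this estimate, and a poor initial guess $\sigma_0$ affects only its lower-order term. We do not claim that the order $\sqrt N$ of that term is best possible. If $\gamma$ is known, one can set $\beta_j\equiv1/\gamma$. No restart then occurs, and the same proof gives the factor $13\,\theta^{N-1}$ in (4.1).

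For distances, knowledge of $\gamma$ permits an exact result. Let $T_N$ be the Chebyshev polynomial of degree $N$.

**THEOREM 4.2.** (Chebyshev bound under constraints.) *Let $U$ and $V$ be nonempty closed convex sets. The feasible point $w_j$ reported by Algorithm 1 in iteration $j$, after $j$ products, satisfies*

$$|w_j-\bar v|\le\frac{|u^0-\bar u|}{\sinh j\alpha}\quad(j\text{ odd}),\qquad |w_j-\bar u|\le\frac{|u^0-\bar u|}{\cosh j\alpha}\quad(j\text{ even}).$$

*In particular,*

$$|w_{2N}-\bar u|\le\frac{|u^0-\bar u|}{T_N(1+2/\gamma^2)}=\frac{2\theta^N}{1+\theta^{2N}}\,|u^0-\bar u|. \tag{4.4}$$

*Proof.* Since $\langle M_X(\bar z),w-\bar z_X\rangle\ge0$, inequality (3.2) shows that $H_\Sigma(\bar z)$ never exceeds its initial value $|u^0-\bar u|^2$. Every state has $\mu=2\beta\sqrt{AB}$, so

$$s=\sqrt A+\beta\sqrt B,\qquad\sqrt{A'}=\sqrt A+2\beta\sqrt B.$$

Put $\xi=x-\bar z_X$ and $\eta=y-\bar z_Y$. We have $\bar z_X=\Pi_{C_X}(\bar z_X-\lambda M_X(\bar z))$. Nonexpansiveness of the projection, together with $\beta|S\eta|\le|\eta|$, gives

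$$s^2|w-\bar z_X|^2\le s^2|(1-\lambda)\xi+\lambda S\eta|^2=\big|\sqrt A\,\xi+\beta\sqrt B\,S\eta\big|^2\le H_\Sigma(\bar z)\le|u^0-\bar u|^2.$$

It remains to calculate the value $s_j$ of $s$ in iteration $j$. Let $t_j$ be the corresponding value of $\sqrt{A'}$, with $t_{-1}=0$ and $t_0=1$. Then $t_j=t_{j-2}+2\beta t_{j-1}$ and $s_j=\frac12(t_j+t_{j-2})$. Hence

$$s_1=\beta=\sinh\alpha,\qquad s_2=1+2\beta^2=\cosh2\alpha,\qquad s_j=s_{j-2}+2s_{j-1}\sinh\alpha\quad(j\ge3).$$

By the addition formulas, $s_j=\sinh j\alpha$ for odd $j$ and $s_j=\cosh j\alpha$ for even $j$. Finally, $\cosh2N\alpha=T_N(\cosh2\alpha)$. □

We turn to termination. Let $k^*=\dim U_0+\dim V_0$. When the critical face condition holds, let $k^*$ instead be the smaller of this number and $2\bar k+2$.

**THEOREM 4.3.** (Termination in one cycle.) *Let $U$ and $V$ be polyhedral, and let $r$ be as in Proposition 3.4. If $|\hat z-\bar z|<r/(1+\gamma^2)$, a terminal cycle of size $k\ge k^*$ from $\hat z$ succeeds. It uses at most $k^*+2$ products beyond those in $S\hat z$.*

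*Proof.* By Proposition 3.4 we have $w^0\in C_0$, and $|w^0-\bar z|\le\gamma|\hat z-\bar z|$. Suppose inductively that $w^0,\dots,w^l\in C_0$. Then $\mathcal A_l\subset\operatorname{aff}C_0$, a set on which $\langle M(\bar z),\cdot\rangle$ is constant. With $e=z^l-\bar z$, condition (2.3) becomes

$$\langle(I-S)e,\,z-z^l\rangle=0\quad\text{for all }z\in\mathcal A_l. \tag{4.5}$$

Taking $z=w^0$ gives

$$|e|^2=\langle(I-S)e,\,w^0-\bar z\rangle\le\sqrt{1+\gamma^2}\,|e|\,|w^0-\bar z|.$$

Thus $|e|\le(1+\gamma^2)|\hat z-\bar z|<r$, and Proposition 3.4 applies at $z^l$. In particular $w^{l+1}\in C_0$, which continues the induction.

Suppose now that $w^{l+1}\in\mathcal A_l$, and put $e'=w^{l+1}-\bar z$. Take $z=w^{l+1}$ in (4.5) and use (3.6):

$$0=\langle e-Se,\,e'-e\rangle=\langle e,e'\rangle-|e|^2-|e'|^2\le-\tfrac12\big(|e|^2+|e'|^2\big).$$

Hence $z^l=w^{l+1}=\bar z$. Every pass through the cycle therefore either succeeds or raises the dimension of $\mathcal A_l$.

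That dimension cannot exceed $\dim U_0+\dim V_0$. Under the critical face condition, the points $w^1,w^2,\dots$ moreover lie in $\bar z+\Pi_KS(K)$, by the last part of Proposition 3.4. The subspace $\Pi_KS(K)$ is the product of a primal and a dual subspace, each of dimension $\bar k$. Adjoining $w^0$ adds at most one dimension on each side, so $\dim\mathcal A_l\le2\bar k+2$.

In both cases $\dim\mathcal A_l\le k^*\le k$ throughout. The cycle is never abandoned, so it must succeed, and the count of products is the one made in Section 2. □

**COROLLARY 4.4.** (Finite termination of the adaptive algorithm.) *Let $U$ and $V$ be polyhedral and $\varepsilon=0$. From any feasible start $z_0\ne\bar z$, Algorithm 2 terminates at $(\bar u,\bar v)$ within*

$$4\max\Big\{4c^2,\ (k^*)^2,\ \frac1\alpha\ln\frac{26(1+\gamma^2)^2\Delta(z_0)}{r^2}\Big\}$$

*iterations.*

*Proof.* Let $N_0$ denote the maximum, and take $N=4^i$ with $N_0<N\le4N_0$. Then $N-c\sqrt N\ge N/2$. If iteration $N$ is reached, Proposition 1.1 and (4.1) give

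$$|\hat z-\bar z|^2\le26\,e^{-\alpha N}\Delta(z_0)<\frac{r^2}{(1+\gamma^2)^2}.$$

The cycle in that iteration has size $\sqrt N>k^*$, so Theorem 4.3 applies. □

The radius $r$ depends on the problem and may be small, but the algorithm uses neither $r$ nor $k^*$. Under the critical face condition, the successful cycle takes at most $2\bar k+4$ products, comparable to the $\bar k+1$ conjugate gradient iterations in [3, Theorem 4.5]. It does so without the assumption that the main iterates reach a critical face.

## 5. Optimality Properties.

We finish by showing that the constants in Section 4 cannot be lowered. The examples are unconstrained and the technique is that of [14]. A proof is included because the exact number of products matters.

**THEOREM 5.1.** (Lower bound.) *Let $\gamma>0$, $N\ge1$ and $T>T_N(1+2/\gamma^2)$. Take $n=m=3N+2$, $U=V=\mathbb R^n$, $P=Q=I$ and $p=0$. There is a vector $q$ with the following property. For every deterministic procedure that knows these data and learns about $R$ only through at most $2N$ products, there is a matrix $R$ with $\|R\|=\gamma$ for which $\bar u\ne0$ and the output $\hat z=(\hat u,\hat v)$ satisfies*

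$$|\hat u-\bar u|\ge\frac{|\bar u|}{T},\qquad\Delta(\hat z)\ge\frac{\Delta(0,q)}{(1+\gamma^2)^2\,T^2}. \tag{5.1}$$

*Proof.* We first construct a problem of dimension $N+1$. Choose $\delta\in(0,\gamma^2)$ so small that

$$T_\delta:=T_N\Big(\frac{2+\gamma^2+\delta}{\gamma^2-\delta}\Big)\le T.$$

Let $\lambda_0,\dots,\lambda_N$ be the extremal points, in order, of the Chebyshev polynomial transplanted to $[1+\delta,1+\gamma^2]$. Let $\ell_i$ be their Lagrange basis polynomials. The numbers $\ell_i(0)$ alternate in sign, so interpolation of that polynomial gives $\sum_i|\ell_i(0)|=T_\delta$. Put

$$D=\operatorname{diag}[\lambda_i],\qquad R_*=(D-I)^{1/2},\qquad u_*=\big(|\ell_i(0)|^{1/2}\big)_{i=0}^N,\qquad q_*=R_*^{-1}Du_*.$$

Then $\|R_*\|=\gamma$, the vector $u_*$ is the primal solution for the data $R_*,q_*$, and $|u_*|^2=T_\delta$. For any polynomial $\pi$ of degree at most $N$ with $\pi(0)=1$, the Cauchy–Schwarz inequality yields

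$$1=\Big(\sum_i\ell_i(0)\pi(\lambda_i)\Big)^2\le T_\delta\,|\pi(D)u_*|^2. \tag{5.2}$$

Orthonormalize $q_*,Dq_*,\dots,D^Nq_*$ to obtain a dual basis $\varphi_0,\varphi_2,\dots,\varphi_{2N}$. Orthonormalize $Du_*,D^2u_*,\dots,D^{N+1}u_*$ to obtain a primal basis $\varphi_1,\varphi_3,\dots,\varphi_{2N+1}$. Both lists are independent, since the $\lambda_i$ are distinct and no component of $u_*$ vanishes.

The matrix $R_*$ maps the span of the first $i$ dual vectors onto that of the first $i$ primal vectors. It maps the latter span into that of the first $i+1$ dual vectors. Hence the coupling sends each $\varphi_t$ into the span of its neighbors $\varphi_{t-1}$ and $\varphi_{t+1}$. By (5.2), the coordinate of $u_*$ along $\varphi_{2N+1}$ has magnitude at least $T_\delta^{-1/2}=|u_*|/T_\delta$.

Now embed this problem isometrically in $\mathbb R^n\times\mathbb R^m$, with $R$ equal to zero on the orthogonal complement. Fix the image of $\varphi_0$ in advance; this determines $q$. We may assume that exactly $2N$ products are requested. At the $t$th request, choose the image of $\varphi_t$ in its own space, orthogonal to the images already chosen and to all vectors submitted so far, including the present one. The present vector is then orthogonal to the images of all $\varphi_i$ with $i\ge t$. The answer involves only the images of $\varphi_0,\dots,\varphi_t$, and so is consistent with every later choice.

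At the end, choose the image of $\varphi_{2N+1}$ in the same way and orthogonal also to $\hat u$. No choice is subject to more than $3N+1$ orthogonality conditions, so all are possible. Comparing the coordinates of $\hat u$ and $\bar u$ along the last image gives the first inequality in (5.1).

The second follows from $\Delta(\hat z)\ge\frac12|\hat u-\bar u|^2$ and

$$\Delta(0,q)=\tfrac12|R^Tq|^2=\tfrac12|(I+R^TR)\bar u|^2\le\tfrac12(1+\gamma^2)^2|\bar u|^2.\qquad\square$$

Theorems 4.2 and 5.1, the latter read with $u^0=0$, show that the deterministic minimax relative error in the primal solution after $2N$ products is exactly $1/T_N(1+2/\gamma^2)$ when the dimension is unrestricted. The value is the same with or without constraints. Taking $T=\theta^{-N}$ in (5.1) shows further that no bound on the gap of the type (4.1), uniform in the dimension, can hold with a smaller constant in place of $\theta$, even for procedures that are told $\gamma$.
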